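# A short proof of the superlinear local convergence of a filter-SQP method

Claude

*Autonomous unpublished manuscript*

**Abstract.** S. Ulbrich proved that a trust-region filter-SQP method with the Lagrangian in the filter eventually takes full SQP-steps, and hence converges superlinearly without second order corrections. The result assumes exact Hessians, a Lipschitz continuous multiplier function that vanishes on the inactive constraints, and convergence of the iterates to a point satisfying the second order sufficient condition, strict complementarity and LICQ. We give a short, self-contained proof that uses neither a penalty function nor a decomposition of the step. If full steps kept being rejected, a sequence of normalized iterates would accumulate at a direction that violates the second order condition. For the superlinear rate, the proof needs only continuity of the multiplier function at the limit point.

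**Key words.** nonlinear programming, filter, SQP, Maratos effect, superlinear convergence

## 1. Introduction

We study the local behavior of a filter-SQP method for the problem

$$\min f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\le 0, \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are twice continuously differentiable and $\mathcal E,\mathcal I$ partition $\{1,\dots,m\}$. The Lagrangian is $\ell(x,y)=f(x)+y^Tc(x)$.

Filters were introduced by Fletcher and Leyffer [4], and Fletcher, Leyffer, and Toint [5] proved global convergence of a trust-region filter-SQP method. Because of the Maratos effect, such a method may reject full steps arbitrarily close to a regular solution. Wächter and Biegler [11] overcome this with second order corrections. Shen, Leyffer, and Fletcher [8] and Gould, Loh, and Robinson [6] use nonmonotone filters. A third remedy is to put $\ell$ in the filter in place of $f$. Its global convergence is discussed in [10], and Ulbrich [9, Thm. 2] proved that it gives fast local convergence for a variant of the method in [5]. Lagrangian filters remain in use, for example in [12], where the local analysis assumes that full steps are accepted.

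The proof in [9], which is the only one known to us, has three parts. It first derives two-sided quadratic bounds for two augmented Lagrangians, which serve as exact penalty functions. It then adjusts a penalty parameter and a contraction factor so that these bounds imply acceptance by the filter. Finally, it treats the sufficient decrease test separately, by splitting the step into normal and tangential components and bounding the predicted reduction from below.

We replace these three parts by one argument. Let $\bar x$ be the limit of the iterates, and let $\theta$ be the squared infeasibility measure of the filter. Suppose that full steps are rejected at infinitely many iterates, each of which is at least as close to $\bar x$ as its predecessors. Whichever test is responsible, its inequalities yield iterates $x_j$ with

$$\theta(x_j,y_j)=O(\|x_j-\bar x\|^4),\qquad \ell(x_j,y_j)\le f(\bar x)+o(\|x_j-\bar x\|^2).$$

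The second order sufficient condition excludes this. The argument does not use Lipschitz continuity of the multiplier function, without which the penalty bounds of [9] can fail (Remark 2).

Several ingredients are not new. From [9] we take the positivity property (5), the idea of starting an induction at an iterate that is close to $\bar x$ compared with the filter entries, and the handling of the radius reductions. Lemma 1 is classical SQP theory [1, 2, 7]; it is quoted in [9] and proved here. Passing to a limit of normalized directions is the standard way to use second order sufficient conditions [3]. The global convergence result [9, Thm. 3] is a separate statement, which we neither use nor reprove. Statement numbers in [9] refer to its version of October 2002.

Section 2 recalls the algorithm. Section 3 states the assumptions and the theorem, estimates the full step in 3.1, and shows in 3.2 that this step is eventually taken.

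## 2. The trust-region filter-SQP algorithm

Let $g=\nabla f$ and $A=\nabla c^T$. A subscript $k$ denotes evaluation at the iterate $(x_k,y_k)$, and $\|\cdot\|$ is the Euclidean norm. Given a symmetric matrix $B_k$, the subproblem $\mathrm{QP}(x_k,\Delta)$ is

$$\min\ q_k(s):=f_k+g_k^Ts+\tfrac12 s^TB_ks\quad\text{subject to}\quad (c_k+A_ks)_{\mathcal E}=0,\quad (c_k+A_ks)_{\mathcal I}\le0,\quad \|s\|_\infty\le\Delta .$$

Fix parameters $0<\gamma<\beta<1$, $\sigma,\xi\in(0,1)$, $\psi\in(1/2,1]$, and $\kappa_\theta,\kappa_\Delta,\Delta_{\min}>0$. With $c^+=\max\{c,0\}$ and $c^-=\min\{c,0\}$, infeasibility is measured by

$$\theta(x,y)=\|c_{\mathcal E}(x)\|^2+\|c_{\mathcal I}^+(x)\|^2+\big(y_{\mathcal I}^Tc_{\mathcal I}^-(x)\big)^2. \tag{1}$$

The filter $\mathcal F_k$ consists of an initial entry and some of the pairs $(\theta_j,\ell_j)$, $j<k$. When a pair is added, the entries it dominates are deleted. A pair $(\theta_j,\ell_j)$ *blocks* $(x,y)$ if

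$$\beta\theta_j<\theta(x,y)\quad\text{and}\quad \ell_j<\ell(x,y)+\gamma\theta(x,y). \tag{2}$$

The subproblem $\mathrm{QP}(x_k,\Delta)$ is *compatible* if

$$\text{it has a feasible point and}\quad \theta_k^{1/2}\le\kappa_\Delta\Delta^{1+\xi}. \tag{3}$$

For a trial step $s$ with multiplier estimate $y_k(s)$, the predicted and actual reductions are

$$\Delta\hat q_k(s):=q_k(0)-q_k(s)+y_k^Tc_k=\ell_k-q_k(s),\qquad \Delta\ell_k(s):=\ell_k-\ell(x_k+s,y_k(s)). \tag{4}$$

**Algorithm 1** ([9, Algorithm 2]).

0. Set $k=1$ and $\mathcal F_1=\{(u,-\infty)\}$, where $u>0$ is a bound on the infeasibility.
1. (Restoration.) Find $(x_k,y_k)$, blocked by no entry of $\mathcal F_k$, and $\Delta\ge\Delta_{\min}$ such that $\mathrm{QP}(x_k,\Delta)$ is compatible.
2. If $\mathrm{QP}(x_k,\Delta)$ is incompatible, add $(\theta_k,\ell_k)$ to the filter, increase $k$ by one, and go to 1. Otherwise let $s$ be a solution.
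3. If $0$ solves $\mathrm{QP}(x_k,\Delta)$, stop. Otherwise choose $y_k(s)$.
4. If a pair in $\mathcal F_k\cup\{(\theta_k,\ell_k)\}$ blocks $(x_k+s,y_k(s))$, halve $\Delta$ and go to 2.
5. If $\Delta\hat q_k(s)>\kappa_\theta\theta_k^{\psi/2}$ and $\Delta\ell_k(s)<\sigma\Delta\hat q_k(s)$, halve $\Delta$ and go to 2.
6. If $\Delta\hat q_k(s)\le\kappa_\theta\theta_k^{\psi/2}$, add $(\theta_k,\ell_k)$ to the filter.
7. Set $(x_{k+1},y_{k+1})=(x_k+s,y_k(s))$, choose a new $\Delta\ge\Delta_{\min}$, increase $k$ by one, and go to 2.

We have made explicit two conventions on which [9, (19)] rests: $u$ is positive, and the method stops whenever the zero step is optimal. They imply that

$$\text{every filter entry has a positive first component.} \tag{5}$$

Indeed, let $\theta_k=0$. Then the zero step is feasible, so (3) holds and nothing is added in step 2. Also $\ell_k=q_k(0)$, so past step 3 we have $\Delta\hat q_k(s)=q_k(0)-q_k(s)>0$, and nothing is added in step 6.

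## 3. Transition to fast local convergence

For a feasible point $\bar x$, let $\mathcal A=\{i\in\mathcal I:c_i(\bar x)=0\}$. We write $\hat c$ and $\hat A$ for the rows of $c$ and $A$ with indices in $\mathcal E\cup\mathcal A$, and put $\hat A_*=\hat A(\bar x)$.

**Assumptions.**

**(H1)** The algorithm generates an infinite sequence $x_k$ that converges to a feasible point $\bar x$. The matrix $\hat A_*$ has full row rank, and there is $\bar y$ with
$$\nabla_x\ell(\bar x,\bar y)=0,\qquad \bar y_{\mathcal A}>0,\qquad \bar y_{\mathcal I\setminus\mathcal A}=0$$
such that $H:=\nabla_{xx}\ell(\bar x,\bar y)$ is positive definite on $\ker\hat A_*$.

**(H2)** There are a neighborhood $U$ of $\bar x$ and a function $Y:U\to\mathbb R^m$, continuous at $\bar x$, with $Y(\bar x)=\bar y$ and $Y_{\mathcal I\setminus\mathcal A}=0$. Whenever $x_k\in U$, the algorithm uses
$$y_k=Y(x_k),\qquad B_k=\nabla_{xx}\ell(x_k,y_k),\qquad y_k(s)=Y(x_k+s)\ \text{ if } x_k+s\in U.$$

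*Remark 1.* (H1) is assumption (A4) of [9], and (H2) is (A5) without the Lipschitz continuity of $Y$. The rule for $y_k(s)$ is the reading of (A5) used in [9, Lemmas 3 and 4]. As there, it is needed only for the full step. The boundedness assumptions (A1) and (A3) of [9] are not needed. The following theorem therefore contains [9, Thm. 2].

**Theorem 1.** *Let (H1) and (H2) hold. Then there are $\bar\Delta>0$ and $K$ such that, for all $k\ge K$, the problem $\mathrm{QP}(x_k,\bar\Delta)$ has a unique solution $d_k$, and*

$$x_{k+1}=x_k+d_k,\qquad \|d_k\|_\infty<\bar\Delta .$$

*The sequence $x_k$ converges q-superlinearly. If in addition $Y$, $\nabla_{xx}f$ and all $\nabla_{xx}c_i$ are Lipschitz continuous near $\bar x$, it converges q-quadratically.*

The proof occupies the rest of this section, and (H1), (H2) are assumed throughout. Translating $x$ and adding a constant to $f$ does not affect the algorithm, so we may take

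$$\bar x=0,\qquad f(\bar x)=0,\qquad\text{and write}\quad e_k:=\|x_k\|.$$

The notation $a_k=o(b_k)$ means $\|a_k\|\le\varepsilon_kb_k$ for large $k$ with $\varepsilon_k\to0$. It allows $b_k=0$, and $O(b_k)$ is understood likewise.

### 3.1. Estimates for the full step

Let $(x,y)\to(0,\bar y)$ with $y_{\mathcal I\setminus\mathcal A}=0$. The inactive constraints then drop out of (1). Since $\bar y_{\mathcal A}>0$, the quantity $|y_{\mathcal A}^Tc_{\mathcal A}^-(x)|$ is a weighted $1$-norm of $c^-_{\mathcal A}(x)$, with weights bounded above and away from zero. Hence, for some $C>0$,

$$C^{-1}\|\hat c(x)\|^2\le\theta(x,y)\le C\|\hat c(x)\|^2. \tag{6}$$

Moreover, Taylor expansion of $\ell(\cdot,\bar y)$ at $0$ gives

$$\ell(x,y)=\ell(x,\bar y)+(y-\bar y)^Tc(x)=\tfrac12x^THx+o\big(\|x\|^2+\|\hat c(x)\|\big). \tag{7}$$

**Lemma 1.** *There is $\bar\Delta>0$ such that $\mathrm{QP}(x_k,\bar\Delta)$ has a unique solution $d_k$ for all large $k$. It satisfies*

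$$\hat c_k+\hat A_kd_k=0,\qquad x_k+d_k=o(e_k). \tag{8}$$

*Under the Lipschitz conditions of Theorem 1, $x_k+d_k=O(e_k^2)$.*

*Proof.* The matrices
$$M_k=\begin{pmatrix}B_k&\hat A_k^T\\ \hat A_k&0\end{pmatrix}$$
converge to a nonsingular limit. Indeed, $Hp+\hat A_*^Tw=0$ and $\hat A_*p=0$ give $p^THp=0$, so that $p=0$ and then $w=0$ by (H1). For large $k$ we can thus define $(d_k,z_k)$ by

$$B_kd_k+\hat A_k^Tz_k=-g_k,\qquad \hat A_kd_k=-\hat c_k .$$

These equations can be rewritten as

$$M_k\begin{pmatrix}x_k+d_k\\ z_k-\bar y_{\mathcal E\cup\mathcal A}\end{pmatrix}=\begin{pmatrix}B_kx_k-\nabla_x\ell(x_k,\bar y)\\ \hat A_kx_k-\hat c_k\end{pmatrix}.$$

By Taylor's theorem and $B_k\to H$, the right-hand side is $o(e_k)$. Under the Lipschitz conditions, $B_k-H=O(e_k)$ and the right-hand side is $O(e_k^2)$. This proves the estimates, and shows that $d_k\to0$ and $z_k\to\bar y_{\mathcal E\cup\mathcal A}$.

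As $c_{\mathcal I\setminus\mathcal A}(0)<0$, for any fixed $\bar\Delta>0$ the step $d_k$ is feasible for $\mathrm{QP}(x_k,\bar\Delta)$ when $k$ is large. Suppose that for no $\bar\Delta$ is it the unique solution for all large $k$. Then, along a subsequence, there are nonzero $p_k\to0$ such that $d_k+p_k$ satisfies the linearized constraints and $q_k(d_k+p_k)\le q_k(d_k)$. The entries of $\hat A_kp_k$ are zero on $\mathcal E$ and nonpositive on $\mathcal A$, and $(z_k)_{\mathcal A}\to\bar y_{\mathcal A}>0$. So, for some $a>0$ and all large $k$ in the subsequence,

$$0\ge q_k(d_k+p_k)-q_k(d_k)=-z_k^T\hat A_kp_k+\tfrac12p_k^TB_kp_k\ge a\|\hat A_kp_k\|+\tfrac12p_k^TB_kp_k .$$

Let $p$ be an accumulation point of $p_k/\|p_k\|$. Division by $\|p_k\|$ gives $\hat A_*p=0$, and division by $\|p_k\|^2$ gives $p^THp\le0$. This contradicts (H1). $\square$

We call $d_k$ the *full step*. Put $x_k^+=x_k+d_k$ and $y_k^+=Y(x_k^+)$, and let $\theta_k^+$, $\ell_k^+$ be the values of $\theta$, $\ell$ at $(x_k^+,y_k^+)$.

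**Lemma 2.** *The full step satisfies*

$$\theta_k^+=O(e_k^4),\qquad \ell_k^+=o(e_k^2),\qquad q_k(d_k)=o(e_k^2).$$

*Proof.* By (8) we have $x_k^+=o(e_k)$, $d_k=O(e_k)$, and $\hat c(x_k^+)=O(\|d_k\|^2)=O(e_k^2)$. Now (6) gives the first estimate, and (7) shows that both $\ell(x_k^+,y_k^+)$ and $\ell(x_k^+,y_k)$ are $o(e_k^2)$. Finally, $y_k^T(c_k+A_kd_k)=0$ by (8) and (H2). Adding this term to $q_k(d_k)$ yields

$$q_k(d_k)=\ell_k+\nabla_x\ell(x_k,y_k)^Td_k+\tfrac12d_k^TB_kd_k=\ell(x_k^+,y_k)+o(\|d_k\|^2)=o(e_k^2).\qquad\square$$

Lemma 2 is where the Lagrangian removes the Maratos effect: $f(x_k^+)$ is in general only $O(e_k^2)$.

### 3.2. Acceptance of the full step

Call $k$ a *record* if $e_k\le e_j$ for all $j<k$ with $e_j>0$. There are arbitrarily large records. Indeed, given $N$, let $r>0$ be a lower bound for the positive numbers among $e_1,\dots,e_{N-1}$. Since $e_k\to0$, there is a first $k\ge N$ with $e_k\le r$, and this $k$ is a record.

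**Lemma 3.** *For every sufficiently large record $k$, the full step $d_k$ passes the tests in steps 4 and 5.*

*Proof.* Otherwise one of the two tests rejects $d_k$ for all $k$ in an infinite set of records. In either case we shall find indices $j=j(k)\to\infty$ such that, along this set,

$$0<e_k\le e_j,\qquad \theta_j=O(e_k^4),\qquad \ell_j\le o(e_k^2). \tag{9}$$

*Rejection in step 4.* Since $\theta_k^+\to0$, (2) and (5) show that each fixed filter entry, including $(u,-\infty)$, blocks only finitely many full steps. Hence, for large $k$, the blocking pair is $(\theta_j,\ell_j)$ with $j\le k$ and $j\to\infty$. By (2) and Lemma 2,

$$0\le\beta\theta_j<\theta_k^+=O(e_k^4),\qquad \ell_j<\ell_k^++\gamma\theta_k^+=o(e_k^2).$$

The first strict inequality forces $e_k>0$. If $j<k$, then $\theta_j>0$ by (5), so $e_j>0$ by (6), and $e_k\le e_j$ because $k$ is a record. This gives (9).

*Rejection in step 5.* By (4), the inequality $\Delta\ell_k(d_k)<\sigma\Delta\hat q_k(d_k)$ is equivalent to $(1-\sigma)\Delta\hat q_k(d_k)<\ell_k^+-q_k(d_k)$. Thus rejection and Lemma 2 give

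$$0\le\kappa_\theta\theta_k^{\psi/2}<\ell_k-q_k(d_k)<\frac{\ell_k^+-q_k(d_k)}{1-\sigma}=o(e_k^2).$$

It follows that $e_k>0$, $\ell_k=o(e_k^2)$ and $\theta_k=o(e_k^{4/\psi})$. Since $\psi\le1$, (9) holds with $j=k$.

Now pass to a subsequence along which $x_j/e_j$ converges to a unit vector $p$. By (6) and (9), $\hat c(x_j)=O(e_j^2)$. Together with (7) and (9), this implies

$$\hat A_*p=\lim\frac{\hat c(x_j)}{e_j}=0,\qquad \tfrac12p^THp=\lim\frac{\ell_j}{e_j^2}\le0,$$

which contradicts (H1). $\square$

**Proof of Theorem 1.** Take $\bar\Delta$ from Lemma 1 and set $\delta=\frac12\min\{\bar\Delta,\Delta_{\min}\}$. By (H1), (6) and (8), there is a record $K$ so large that Lemmas 1 and 3 apply from $K$ on and, for all $k\ge K$,

$$\|d_k\|_\infty\le\delta,\qquad \|x_{k+1}-x_k\|_\infty\le\delta,\qquad \theta_k^{1/2}\le\kappa_\Delta\delta^{1+\xi},\qquad \|x_k^+\|\le e_k. \tag{10}$$

Let $k\ge K$ be a record. For every $\Delta\ge\delta$, the problem $\mathrm{QP}(x_k,\Delta)$ has the feasible point $d_k$ and is compatible by (10). For $\delta\le\Delta\le2\delta$, its only solution is $d_k$, which passes both tests by Lemma 3. The radius starts at a value of at least $2\delta$, and halving cannot skip the interval $[\delta,2\delta]$. Since the algorithm does not stop, iteration $k$ reaches step 7 with some $\Delta\ge\delta$.

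The accepted step $s=x_{k+1}-x_k$ solves $\mathrm{QP}(x_k,\Delta)$, so $q_k(s)\le q_k(d_k)$. By (10), $s$ is also feasible for $\mathrm{QP}(x_k,\bar\Delta)$, and uniqueness gives $s=d_k$. Therefore $e_{k+1}=\|x_k^+\|\le e_k$, and $k+1$ is again a record.

By induction, $x_{k+1}=x_k+d_k$ and $\|d_k\|_\infty\le\delta<\bar\Delta$ for all $k\ge K$. Both rates of convergence now follow from Lemma 1. $\square$

*Remark 2.* Under (H2), the augmented Lagrangian used in [9] need not be an exact penalty function. Take $n=1$, $f=0$, the single equality constraint $c(x)=x$, and $Y(x)=-\operatorname{sign}(x)|x|^{1/2}$. With $\bar x=\bar y=0$, all conditions imposed on $\bar x$, $\bar y$ and $Y$ in (H1) and (H2) hold. Yet for every $\rho>0$,

$$\ell(x,Y(x))+\tfrac\rho2\,\theta(x,Y(x))=-|x|^{3/2}+\tfrac\rho2x^2$$

is negative for all small $x\ne0$, so the lower bounds of [9, Lemma 2] fail. Lemma 3 is unaffected, because it evaluates (7) only at points where $\hat c(x)=O(\|x\|^2)$.

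## 4. Conclusions

Under (H1) and (H2), the transition to superlinear convergence in Ulbrich's method follows from the three estimates of Lemma 2 and one compactness argument. Repeated rejection of the full step at records, whether by the filter or by the sufficient decrease test, leads to the same relations (9), and the second order condition rules them out. Lipschitz continuity of the multiplier function is used only for the quadratic rate.
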